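# Limits of Safe Multi-view Clustering: How Much Accuracy the Divergence-based Risk Protects for Log-concave Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu's safe multi-view clustering ensures that adding a view does not raise a divergence-based clustering risk. However, the aim of safeness is to protect accuracy. We determine how much of this aim follows from the risk guarantee in a setting that favors the method: infinite data, fixed features, equally likely log-concave clusters, and assignments equal to the true posteriors. Suppose that the views are weighted by the divergence term of the loss in its small-bandwidth limit, and that the better baseline has error $\beta$. With two clusters, the selected model has error $O(\beta^{1/3})$, and $1/3$ is the best exponent valid in all dimensions. With three or more clusters in total dimension at least three, the worst error is $\beta^{1/4}$ up to logarithms. Constants depend on the dimension and the number of clusters. If the complete three-term loss is used, the error can rise from $0$ to $1/6$. For two clusters, we also determine how far an $m$-dimensional view can raise a small divergence-based risk, up to a factor polynomial in $m$ and independent of the dimension of the earlier views.

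## 1. Introduction

Multi-view clustering groups instances that are described by several sets of features. In applications these sets arrive over time, and a new one can make the clustering worse. Tang and Liu [1] call a model *safe* if it performs no worse than two baselines, one trained on the earlier views and one trained on the new view. Their method, DSMVC, takes a convex combination of an old-view branch, a new-view branch and a joint branch. The coefficients are chosen by minimizing the divergence-based loss of [2]. Their theorems compare the clustering risk of this model with the risks of the baselines.

However, their Definition 1 concerns agreement with the ground truth, which the theorems do not address. Thus, a natural question is, how far can safeness in risk be improved to safeness in accuracy? One familiar obstacle is that an unsupervised loss may find groups unrelated to the labels. We remove it by giving every model the true posterior probabilities as its assignments. We also remove sampling error, and we require each cluster to have a log-concave density. The only remaining source of harm is the choice of coefficients, which is the mechanism that [1] introduces.

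In this paper, we show that this mechanism protects a fixed power of the error. Consider selection by the divergence term in the small-bandwidth limit. A baseline error $\beta$ can become $\beta^{1/4}$, and no more, up to logarithms and constants that depend on the dimension and the number of clusters. The extreme case needs at least three clusters. With two clusters, a geometric constraint between a density and its marginal improves the exponent, and the best exponent valid in all dimensions is $1/3$. In the extremal examples the new view is a noisy copy of one old coordinate, yet the unique optimum discards all the old views. The simplex term of the complete loss removes even this protection. Finally, we bound the degradation in risk that the method is designed to prevent. The bound is an approximate data processing inequality for the Cauchy–Schwarz divergence between log-concave densities, with an optimal exponent and an optimal exponential rate.

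## 2. Related Work

In this section, we review safeness in multi-view learning and the known comparisons between divergences and errors.

**Safeness in Multi-view Learning.** Tao *et al.* [5] seek assignments no worse than given single-view results by a max-min problem over candidate clusterings. Tang and Liu give risk guarantees for view increase [1] and for imputed views [6]. The loss in [1] comes from [2] and is also used in [3, 4]. Xu *et al.* [7] analyze a different method under noisy views, and Huang *et al.* [8] compare supervised risks across sets of modalities. Unlike these works, we determine the worst-case accuracy of a model that is exactly safe in risk.

**Divergences and Classification Error.** Selecting a representation by a divergence is classical. Kailath [10] bounds the Bayes error by the Bhattacharyya coefficient, and Nguyen *et al.* [11] relate surrogate losses to $f$-divergences. These criteria obey data processing, so they never strictly prefer to discard a view. The Cauchy–Schwarz divergence [9] is, up to normalization, the relative $\alpha$-entropy of order two, and this family is known to violate data processing [12]. Yin *et al.* [13] bound total variation by the square root of this divergence under additional conditions. That bound is vacuous once the divergence exceeds one, so it does not cover well-separated clusters. To our knowledge, the sharp exponents and rates below are new. Our tools are classical: Brunn's concavity principle, Prékopa's theorem [15], Borell's moment inequality [14], and standard dilation estimates for log-concave densities [16].

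## 3. The Proposed Analysis

In this section, we first fix the notations and define the population form of the safe module. Then we state the results on accuracy and on risk. The examples are verified in Section 4, and the upper bounds are proved in the appendix.

### 3.1. Notations

$|A|$ denotes the volume of a set. $\langle f,g\rangle$ and $\|f\|$ denote the inner product and norm of $L^2$. We write

$$c(f,g)=\frac{\langle f,g\rangle}{\|f\|\,\|g\|},\qquad \omega(f,g)=\int\min(f,g),\qquad \pi_k(a)=\frac{e^{-a}a^k}{k!}.$$

The Cauchy–Schwarz divergence is $-\log c$. For a density $f(x,y)$, $\bar f(x)$ denotes its marginal. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the number of clusters $K$ and the total dimension $D$.

The Bayes error of $K$ equally likely densities is $\frac1K\int(\sum_l f_l-\max_l f_l)$. Therefore

$$\frac1K\max_{l<s}\omega(f_l,f_s)\le \text{Bayes error}\le\frac1K\sum_{l<s}\omega(f_l,f_s).\tag{1}$$

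### 3.2. Definitions

Let $Z$ be the true label. Let $U$ and $V$ be the features of the earlier views and of the new view, with positive dimensions summing to $D$.

**Assumption 1.** *$Z$ is uniform on $\{1,\dots,K\}$. Given $Z=l$, the pair $(U,V)$ has a log-concave density on $\mathbb R^D$.*

The three branches output $(0,V)$, $(U,0)$ and $(U,V)$. For $\lambda$ in the probability simplex, the safe module [1, Eq. (1)] then outputs

$$h_\lambda=\big((\lambda_2+\lambda_3)U,\ (\lambda_1+\lambda_3)V\big),$$

where a block with coefficient zero is deleted. We call the three vertices $\mathrm{new}$, $\mathrm{old}$ and $\mathrm{joint}$. The assignments are the posteriors $w_l(h)=\Pr(Z=l\mid h_\lambda=h)$.

The loss [1, Eq. (6)] has three terms. We read its exponentials with negative exponents, as in [2], so the kernel is $\kappa(h,h')=\exp(-\|h-h'\|^2/2\sigma^2)$.

Let $\xi$ be an independent standard Gaussian vector, and let $p_l^{\lambda,\sigma}$ be the density of $h_\lambda+\sigma\xi/\sqrt2$ given $Z=l$. For independent copies $h,h'$ of $h_\lambda$, the quantity $\mathbb E[w_l(h)w_s(h')\kappa(h,h')]$ equals $\langle p_l^{\lambda,\sigma},p_s^{\lambda,\sigma}\rangle$ times a factor independent of $l,s$. The population value of the first term, the *divergence term*, is therefore

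$$\mathcal L_\sigma(\lambda)=\binom K2^{-1}\sum_{l<s}c\big(p_l^{\lambda,\sigma},p_s^{\lambda,\sigma}\big).\tag{2}$$

We allow $\sigma=0$, which is the limit as $\sigma\to0$ for fixed $\lambda$. Since $c$ is invariant under invertible linear changes of variables,

$$\mathcal L_0(\lambda)=\mathcal L_0(\mathrm{joint})\quad\text{for all }\lambda\notin\{\mathrm{old},\mathrm{new}\}.\tag{3}$$

The second term equals $1/K$ for every $\lambda$. The third is treated in Section 3.4.

**Definition 1 (Risk-safe Model).** *$\lambda$ is risk-safe at bandwidth $\sigma$ if $\mathcal L_\sigma(\lambda)$ is at most the value of $\mathcal L_\sigma$ at each of the three vertices.*

Every minimizer is risk-safe. For the divergence term, this is the guarantee of [1, Definition 3] with no slack and with the joint model as an additional baseline.

Let $\mathrm{err}_\sigma(\lambda)$ be the Bayes error of the densities $p_l^{\lambda,\sigma}$, and write $\mathrm{err}=\mathrm{err}_0$. The clustering accuracy of the model is $1-\mathrm{err}(\lambda)$. Put

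$$\beta_\sigma=\min\{\mathrm{err}_\sigma(\mathrm{old}),\mathrm{err}_\sigma(\mathrm{new})\}\ \ge\ \mathrm{err}_\sigma(\mathrm{joint}).$$

Thus $\beta_0$ is the error of the better baseline, and $\beta_\sigma$ is the same quantity at the resolution of the kernel. Safeness in accuracy asks for $\mathrm{err}(\lambda)\le\beta_0$. The next definition measures how close one can come.

**Definition 2 (Accuracy Exponent).** *$\gamma^*(K,D)$ is the supremum of the $\gamma$ for which some constant $C$ gives $\mathrm{err}(\lambda)\le C\beta_0^\gamma$ for all distributions satisfying Assumption 1 and all $\lambda$ that are risk-safe at $\sigma=0$.*

### 3.3. Accuracy of Risk-safe Models

**Theorem 1.** *Under Assumption 1, for every $\sigma\ge0$, every risk-safe $\lambda$ satisfies*

$$\mathrm{err}(\lambda)\lesssim\beta_\sigma^{\gamma}\log^D(2/\beta_\sigma),\qquad \gamma=\begin{cases}D/(3D-1),&K=2,\\ 1/4,&K\ge3.\end{cases}$$

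*The right side is read as zero when $\beta_\sigma=0$.*

**Theorem 2.** *Let $K\ge2$ and $D\ge3$. There is a sequence of distributions satisfying Assumption 1, with $0<\beta_0\to0$, for which $\mathrm{new}$ is the unique minimizer of $\mathcal L_0$ and*

$$\mathrm{err}(\mathrm{new})\gtrsim\frac{\beta_0^{\gamma'}}{\log^{2D}(2/\beta_0)},\qquad \gamma'=\begin{cases}(D-1)/(3D-4),&K=2,\\ 1/4,&K\ge3.\end{cases}$$

*For each of these distributions, $\mathrm{new}$ is also risk-safe for all sufficiently small $\sigma>0$.*

**Corollary 1.** *Let $D\ge3$. Then $\gamma^*(K,D)=1/4$ for $K\ge3$, and*

$$\frac13<\frac D{3D-1}\le\gamma^*(2,D)\le\frac{D-1}{3D-4}.$$

*In particular, $\gamma^*(2,D)\to1/3$ as $D\to\infty$.*

The exponent $1/4$ is the product of two square roots. A pair of clusters that meet in their tails can have $c\approx\omega^2$. A narrow cluster inside a wide one can have $c\approx\sqrt\omega$. With three clusters, the average in Eq. (2) can trade one kind of pair for the other. With two clusters, both effects must occur for a single pair of densities and its marginals. Lemma 3 shows that they cannot both be extreme.

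### 3.4. The Complete Divergence-based Loss

For $K=2$ and $\sigma=0$, the third term of the loss is $c(g_1f,g_2f)$. Here $f$ is the density of $h_\lambda$, $g_l=\exp(-\|w-\mathbf e_l\|^2)$, and $\mathbf e_l$ is a standard basis vector. This term is meant to push the assignments toward the corners of the simplex. However, it also penalizes clusters of different spreads.

**Proposition 1.** *Let $K=D=2$ and $\sigma=0$. There is a distribution satisfying Assumption 1, with $U$ and $V$ independent given $Z$, for which $\mathrm{new}$ is the unique minimizer over $\lambda$ of the sum of the three terms, while $\mathrm{err}(\mathrm{old})=0$ and $\mathrm{err}(\mathrm{new})=1/6$.*

Hence Theorem 1 does not extend to the complete loss with any positive exponent.

### 3.5. Risk Degradation Caused by View Increase

We now ask how much the risk can rise if the new view is kept. This also limits what the safe module can gain by discarding it.

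**Theorem 3.** *Let $K=2$, let the new view have dimension $m$, and let $0<a\le m$.*

*(i) Under Assumption 1, for every $\sigma\ge0$ and every dimension of $U$,*

$$\mathcal L_\sigma(\mathrm{old})\le\pi_{2m+1}(a)\quad\Longrightarrow\quad\mathcal L_\sigma(\mathrm{joint})\le576\,m^3\,\pi_{m+1}(a).$$

*(ii) There is a distribution satisfying Assumption 1, with $U\in\mathbb R^2$ and with $V$ independent of $Z$ given $U$, for which*

$$\mathcal L_0(\mathrm{old})\le\pi_{2m+1}(a),\qquad\mathcal L_0(\mathrm{joint})\ge\pi_{m+1}(a)/(m+2).$$

Take $a=\tau m$ with $\tau\in(0,1]$ fixed. By Stirling's formula, an old divergence of $m(\tau-2\log\tau+\log4-2)$ becomes $m(\tau-1-\log\tau)$ in the worst case, both up to $O(\log m)$. In particular, a view that adds no information about the label can erase a divergence of $\log(4/e)\approx0.386$ per dimension. This constant is optimal.

**Corollary 2.** *Under Assumption 1, for every $K\ge2$ and $\sigma\ge0$, and a new view of dimension $m$,*

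$$\mathcal L_\sigma(\mathrm{joint})\le C\,m^3\,2^m\,\mathcal L_\sigma(\mathrm{old})^{\frac{m+1}{2m+1}},$$

*where $C$ is an absolute constant. Already for $K=2$ and $\sigma=0$, the exponent cannot be raised for any $m$, and at this exponent the base $2$ cannot be lowered.*

**Remark 1.** If the views are independent given $Z$, or if all clusters are Gaussian, then $\mathrm{joint}$ is risk-safe and nothing needs to be discarded. In the first case, $c$ is a product of two factors that are at most one. In the second, $c(p,q)$ is the Bhattacharyya coefficient of $p^2/\|p\|^2$ and $q^2/\|q\|^2$, as in [12]. For Gaussians this normalized squaring commutes with marginalization, so data processing applies.

## 4. Examples

### 4.1. Setup

Suppose that densities $f_1,\dots,f_K$ of $(x,y)\in\mathbb R\times\mathbb R^m$ satisfy

$$\sum_{l<s}c(\bar f_l,\bar f_s)<\sum_{l<s}c(f_l,f_s).\tag{4}$$

Let $U=(x,y)$ have density $f_Z$. Let $V=x+\eta\xi$, with $\xi$ an independent standard Gaussian. Then $D=m+2$, and Assumption 1 holds whenever the $f_l$ are log-concave.

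The pair $(U,V)$ is an invertible linear image of $(U,\xi)$, so $\mathrm{joint}$ and $\mathrm{old}$ have the same risk $\mathcal L_0$ and the same error. As $\eta\to0$, the conditional densities of $V$ converge to $\bar f_l$ in $L^2$. By Eqs. (3) and (4), $\mathrm{new}$ is the unique minimizer of $\mathcal L_0$ once $\eta$ is small. Its strict advantage over the other two vertices persists for small $\sigma$, again by $L^2$ convergence. Adding noise cannot reduce the Bayes error, so Eq. (1) gives

$$\beta_0\asymp\max_{l<s}\omega(f_l,f_s),\qquad \mathrm{err}(\mathrm{new})\gtrsim\max_{l<s}\omega(\bar f_l,\bar f_s).\tag{5}$$

### 4.2. Results

**Two Clusters (Theorem 2).** Let $m=D-2$ and $W\to\infty$. Put $L=(m+1)\log W$ and $b=L^5/W$. Define the log-concave densities

$$\begin{aligned}p(x,y)&=b^{-m}e^{-x}\,\mathbf 1\{x\ge0,\ y+xb\,\mathbf e_1\in[0,b]^m\},\\ q(x,y)&=N^{-1}e^{-(L-x)_+}\,\mathbf 1\{-L\le x\le W,\ y\in[0,x+L]^m\},\end{aligned}$$

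where the normalizer satisfies $N\asymp W^{m+1}=e^L$. Thus $p$ is a thin tube that leaves the cone $q$ near its tip.

The supports meet only over $0\le x\le1$, in a section of volume $(1-x)b^m$. Hence

$$\langle p,q\rangle=\frac{e^{-L}}{2N},\qquad 0<\omega(p,q)\le\frac{b^me^{1-L}}N\lesssim L^{5m}W^{-3m-2}.$$

Since $\|p\|^2=b^{-m}/2$ and $\|q\|^2\le1/N$, we obtain $c(p,q)\gtrsim L^{5m/2}W^{-2m-3/2}$.

The marginals are $\bar p=e^{-x}$ on $[0,\infty)$ and $\bar q=N^{-1}(x+L)^me^{-(L-x)_+}$ on $[-L,W]$. Splitting the integral at $x=L$ gives $\langle\bar p,\bar q\rangle\lesssim L^{m+1}e^{-L}/N$. Also $\|\bar p\|^2=1/2$ and $\|\bar q\|^2\ge1/(W+L)$. Therefore

$$c(\bar p,\bar q)\lesssim L^{m+1}W^{-2m-3/2}.$$

As $5m/2>m+1$, Eq. (4) holds for large $W$.

Integrating over $[L,L+1]$ gives $\omega(\bar p,\bar q)\gtrsim W^{-m-1}$. With $\gamma'=(m+1)/(3m+2)$, Eq. (5) now yields $\mathrm{err}(\mathrm{new})\gtrsim(\beta_0/L^{5m})^{\gamma'}$. The claim follows because $5m\gamma'\le2D$ and $L\lesssim\log(2/\beta_0)$. ∎

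**Three or More Clusters (Theorem 2).** It suffices to take $m=1$, since appending common independent Gaussian coordinates to $y$ changes neither $c$ nor $\omega$. Let $W\to\infty$ and $R=\log(W\log^2W)$. Define

$$\begin{aligned}f_1&=e^{x-1}\,\mathbf 1\{x\le1,\ 0\le y\le1\},\\ f_2&=2W^{-2}\,\mathbf 1\{0\le y\le x\le W\},\\ f_3&=(1-e^{-R})^{-1}e^{-x-R}\,\mathbf 1\{-R\le x\le0,\ -2\le y\le-1\}.\end{aligned}$$

For $l\ge4$, let $f_l$ be uniform on $[W+l,W+l+1]\times[0,1]$.

Only $f_1$ and $f_2$ overlap, on the triangle $0\le y\le x\le1$. We have $\langle f_1,f_2\rangle=2/(eW^2)$, $\|f_1\|^2=1/2$ and $\|f_2\|^2=2/W^2$. Thus $c(f_1,f_2)=2/(eW)$ and $\omega(f_1,f_2)=W^{-2}$.

Among the marginals, only the pairs $(1,2)$ and $(1,3)$ overlap. Since $\langle\bar f_1,\bar f_2\rangle=2/(eW^2)$ and $\|\bar f_2\|^2=4/(3W)$, we get $c(\bar f_1,\bar f_2)\asymp W^{-3/2}$. Also $c(\bar f_1,\bar f_3)\asymp Re^{-R}\asymp1/(W\log W)$. So Eq. (4) holds for large $W$.

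Integrating over a unit interval around $-R/2$ gives $\omega(\bar f_1,\bar f_3)\gtrsim W^{-1/2}/\log W$. Since $\beta_0\asymp W^{-2}$, Eq. (5) completes the proof. ∎

**The Complete Loss (Proposition 1).** Given $Z=1$, let $(U,V)$ be uniform on $[0,\eta]\times[0,3]$, with $\eta<1$. Given $Z=2$, let it be uniform on $[1,2]\times[2,5]$. The two errors are as claimed, and the second term of the loss is constant.

For $\lambda\ne\mathrm{new}$, the cluster densities $p_1,p_2$ have disjoint supports and $\|p_2\|^2=\eta\|p_1\|^2$. The first term is zero. With $\alpha=e^{-2}$, the third is

$$c(p_1+\alpha p_2,\ \alpha p_1+p_2)=\frac{\alpha(1+\eta)}{\sqrt{(1+\alpha^2\eta)(\alpha^2+\eta)}}\longrightarrow1\qquad(\eta\to0).$$

For $\lambda=\mathrm{new}$, the first term is $1/3$. On the intervals $[0,2]$, $[2,3]$, $[3,5]$, the function $g_1f$ is proportional to $(1,2e^{-1/2},\alpha)$, and $g_2f$ is its mirror image. The third term is therefore $(4\alpha+4/e)/(2+2\alpha^2+4/e)<0.58$. Since $1/3+0.58<1$, the claim holds for small $\eta$. ∎

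**Risk Degradation (Theorem 3(ii)).** Write $U=(x_1,x_2)$ and $V=y$. Both cluster densities are proportional to $e^{-x_1/2}$ on $\{x_1\ge0,\ y\in[0,x_1]^m\}$. The first is restricted to $0\le x_2\le1$, and the second to $0\le x_2-x_1/a\le1$. Given $U$, the new view is uniform on $[0,x_1]^m$ in both clusters. Direct integration gives

$$\mathcal L_0(\mathrm{joint})=\int_0^a\Big(1-\frac sa\Big)\frac{s^me^{-s}}{m!}\,ds,\qquad\mathcal L_0(\mathrm{old})=\int_0^a\Big(1-\frac sa\Big)\frac{s^{2m}e^{-s}}{(2m)!}\,ds.$$

Use $e^{-s}\ge e^{-a}$ in the first integral. Use $s^me^{-s}\le a^me^{-a}$, valid since $a\le m$, in the second. Both bounds then follow from $\int_0^a(1-s/a)s^m\,ds=a^{m+1}/((m+1)(m+2))$. ∎

**The Role of Log-concavity.** Theorem 1 fails without this assumption. Let $\bar p$ and $\bar q$ be uniform on $[0,2]$ and $[1,3]$. For $x\in[1,1+t]$, let $y$ be uniform on $[0,t^2]$ in both clusters. Elsewhere, let $y$ be uniform on $[1,2]$ under $p$ and on $[3,4]$ under $q$. As $t\to0$, we have $c(p,q)\to1$ and $\omega(p,q)=t/2$, while $c(\bar p,\bar q)=\omega(\bar p,\bar q)=1/2$. Section 4.1 then gives a risk-safe model with error at least $1/4$ and $\beta_0\to0$.

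## 5. Conclusion

In this paper, we measure the distance between safeness in risk and safeness in accuracy. For equally likely log-concave clusters, selection by the divergence term protects a fourth root of the baseline error up to logarithms, or a cube root when there are two clusters. Neither exponent can be improved uniformly over the dimension. The complete loss protects no power of the error. The main limitation is that we work at the population level, with fixed features and posterior assignments, and that the examples use zero or small bandwidth. The results do not describe the training of the feature extractors. For two clusters in a fixed dimension, Corollary 1 leaves a gap of order $D^{-2}$ in the exponent.

## References

[1] H. Tang and Y. Liu. Deep safe multi-view clustering: Reducing the risk of clustering performance degradation caused by view increase. In *CVPR*, 2022.

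[2] M. Kampffmeyer, S. Løkse, F. M. Bianchi, L. Livi, A.-B. Salberg, and R. Jenssen. Deep divergence-based approach to clustering. *Neural Networks*, 113:91–101, 2019.

[3] D. J. Trosten, S. Løkse, R. Jenssen, and M. Kampffmeyer. Reconsidering representation alignment for multi-view clustering. In *CVPR*, 2021.

[4] R. Zhou and Y.-D. Shen. End-to-end adversarial-attention network for multi-modal clustering. In *CVPR*, 2020.

[5] H. Tao, C. Hou, X. Liu, T. Liu, D. Yi, and J. Zhu. Reliable multi-view clustering. In *AAAI*, 2018.

[6] H. Tang and Y. Liu. Deep safe incomplete multi-view clustering: Theorem and algorithm. In *ICML*, 2022.

[7] J. Xu et al. Investigating and mitigating the side effects of noisy views for self-supervised clustering algorithms in practical multi-view scenarios. arXiv:2303.17245.

[8] Y. Huang et al. What makes multi-modal learning better than single (provably). In *NeurIPS*, 2021.

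[9] R. Jenssen, J. C. Principe, D. Erdogmus, and T. Eltoft. The Cauchy–Schwarz divergence and Parzen windowing: Connections to graph theory and Mercer kernels. *Journal of the Franklin Institute*, 343, 2006.

[10] T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15, 1967.

[11] X. Nguyen, M. J. Wainwright, and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37, 2009.

[12] M. Ashok Kumar and R. Sundaresan. Minimization problems based on relative $\alpha$-entropy I: Forward projection. *IEEE Transactions on Information Theory*, 61, 2015.

[13] W. Yin, S. Yu, Y. Lin, J. Liu, J.-J. Sonke, and E. Gavves. Domain adaptation with Cauchy–Schwarz divergence. In *UAI*, 2024.

[14] C. Borell. Complements of Lyapunov's inequality. *Mathematische Annalen*, 205, 1973.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

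[16] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

## Appendix

We use three classical results.

- **Brunn** [16]. For a convex set $B\subset\mathbb R^n\times\mathbb R^m$ with bounded sections $B_x$, the function $|B_x|^{1/m}$ is concave on the projection of $B$.
- **Prékopa** [15]. Marginals and convolutions of log-concave functions are log-concave.
- **Borell** [14]. If $T$ is log-concave and integrable on $[0,\infty)$, then $k\mapsto\Gamma(k)^{-1}\int_0^\infty s^{k-1}T(s)\,ds$ is log-concave on $(0,\infty)$.

Log-concave densities are taken upper semicontinuous. They decay exponentially and attain their maximum, which we denote by $M_f$.

Throughout, $p,q$ are log-concave densities of $(x,y)\in\mathbb R^d\times\mathbb R^m$, and $D=d+m$. We abbreviate $c=c(p,q)$, $\bar c=c(\bar p,\bar q)$, $\omega=\omega(p,q)$ and $\bar\omega=\omega(\bar p,\bar q)$. Note that $\bar\omega\ge\omega$.

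### A. Proof of Theorem 1

The first lemma is standard.

**Lemma 1.** *Let $f$ be a log-concave density on $\mathbb R^n$ with mode $z_0$, and let $A_t=\{f\ge e^{-t}M_f\}$. For $t\ge1$:*

*(a) $2^{-n}M_f\le\|f\|^2\le M_f$.*

*(b) $\int_{A_t^c}f\le2^ne^{-t/2}$.*

*(c) $z_0+(A_t-z_0)/t\subset A_1$, and $|A_t|\le e\,t^n/M_f$.*

*Proof.* We have $f((z+z_0)/2)\ge\sqrt{M_ff(z)}$. Integrating the square gives the lower bound in (a), and the upper bound is immediate. Integrating the inequality itself gives $\int\sqrt{M_ff}\le2^n$, which implies (b). The inclusion in (c) follows from log-concavity, and $|A_1|\le e/M_f$ by Markov's inequality. ∎

When $\bar\omega>0$, we set

$$L=2\log(2^{D+2}/\bar\omega)\ge2,\qquad X=\{x:\bar p(x)\ge e^{-L}M_{\bar p}\}.$$

By Lemma 1(b), $\int_X\min(\bar p,\bar q)\ge3\bar\omega/4$. The Cauchy–Schwarz inequality and Lemma 1(c) then give

$$\bar\omega^2\lesssim|X|\,\langle\bar p,\bar q\rangle\lesssim L^d\langle\bar p,\bar q\rangle/M_{\bar p}.\tag{6}$$

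**Lemma 2.** *We have $c\lesssim\sqrt\omega$. If $\bar\omega>0$, then $\bar\omega^2\lesssim L^d\,\bar c$.*

*Proof.* By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$c\le\frac{2^D\langle p,q\rangle}{\sqrt{M_pM_q}}\le2^D\int\sqrt{\min(p,q)\max(p,q)}\le2^D\sqrt{2\omega}.$$

For the second claim, take the geometric mean of Eq. (6) and its version with $p,q$ exchanged, and use Lemma 1(a). ∎

**Lemma 3.** *If $\bar c\le c$ and $\bar\omega>0$, then $\bar\omega^{(3m+2)/(m+1)}\lesssim L^{2D}\,\omega$.*

The first example of Section 4.2 shows that this exponent is optimal for every $m$.

*Proof.* By symmetry, assume $M_p\ge M_q$. Put $F_p=M_{\bar p}/M_p$ and $F_q=M_{\bar q}/M_q$. These numbers play the role of typical section volumes. Let $A_t$ denote the level sets of $q$ from Lemma 1. Let $B=A_L$, and let $B'$ be its projection to $\mathbb R^d$. Put

$$G=\max_x|B_x|,\qquad g=\sup_{x\in X}|B_x|,\qquad u=(g/G)^{1/m}.$$

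*Step 1: some section over $X$ is large.* By Lemma 1(b),

$$M_q\int_X|B_x|\,dx\ \ge\ \int_X\bar q-\int_{B^c}q\ \ge\ \bar\omega/2.$$

Let $x_*$ attain $G$. By Brunn's principle, $|B_x|\ge s^mG$ on $sx_*+(1-s)B'$ for $0<s<1$. Taking $s=1/2$ gives $G|B'|\le2^D|B|$. For $s>u$ this set misses $X$, so $|X\cap B'|\le du|B'|$; this bound is trivial if $u=1$. By Lemma 1(c),

$$\bar\omega\lesssim M_q\,g\,u\,|B'|=u^{m+1}M_qG|B'|\lesssim u^{m+1}L^D.$$

Lemma 1(c) also shows that every section of $A_t$ has volume at most $\max(1,t)^mG$. Since $\bar q(x)=M_q\int_0^\infty e^{-t}|(A_t)_x|\,dt$, we get $F_q\lesssim G$. Therefore

$$g=u^mG\gtrsim L^{-D}\,\bar\omega^{m/(m+1)}F_q.\tag{7}$$

*Step 2: a large section forces a large marginal inner product.* Choose $x_0\in X$ with $|B_{x_0}|\ge g/2$. For any $(x,y)$, put $x'=(1-1/L)x+x_0/L$. Log-concavity gives

$$\bar p(x')\ge\bar p(x)^{1-1/L}(e^{-L}M_{\bar p})^{1/L}\ge\bar p(x)/e.$$

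In the same way, $q(x',y')\ge q(x,y)/e$ for all $y'\in(1-1/L)y+B_{x_0}/L$. Thus $\bar q(x')\gtrsim L^{-m}g\sup_yq(x,y)$. The map $x\mapsto x'$ has Jacobian at least $2^{-d}$, so

$$\langle\bar p,\bar q\rangle\gtrsim L^{-m}g\int\bar p(x)\sup_yq(x,y)\,dx\ \ge\ L^{-m}g\,\langle p,q\rangle.\tag{8}$$

*Step 3: use the hypothesis.* By $\bar c\le c$ and Lemma 1(a),

$$0<\langle\bar p,\bar q\rangle\le2^D\sqrt{F_pF_q}\,\langle p,q\rangle.\tag{9}$$

Eqs. (8) and (9) give $g\lesssim L^m\sqrt{F_pF_q}$. Together with Eq. (7), this yields

$$\sqrt{F_q/F_p}\lesssim L^{m+D}\,\bar\omega^{-m/(m+1)}.$$

Finally, $\langle p,q\rangle\le M_p\,\omega$, because $M_p\ge M_q$. Eqs. (6) and (9) now give

$$\bar\omega^2\lesssim L^d\sqrt{F_pF_q}\,\frac{M_p}{M_{\bar p}}\,\omega=L^d\sqrt{F_q/F_p}\;\omega\lesssim L^{2D}\,\bar\omega^{-m/(m+1)}\,\omega.\qquad∎$$

*Proof of Theorem 1.* If $\lambda\notin\{\mathrm{old},\mathrm{new}\}$, then $h_\lambda$ determines $(U,V)$. Hence $\mathrm{err}(\lambda)=\mathrm{err}(\mathrm{joint})\le\beta_\sigma$, which suffices.

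Otherwise, let $x$ be the retained block and $y$ the discarded block. The densities $p_l^{\lambda,\sigma}$ are the marginals of the log-concave densities $p_l^{\mathrm{joint},\sigma}$. Let $\bar\omega_*$ and $\omega_*$ be the largest pairwise overlaps of the marginal and joint densities. By Eq. (1),

$$\mathrm{err}(\lambda)\le\mathrm{err}_\sigma(\lambda)\lesssim\bar\omega_*,\qquad\omega_*\lesssim\beta_\sigma.$$

We may assume $\bar\omega_*>0$. Lemma 2 and $\mathcal L_\sigma(\lambda)\le\mathcal L_\sigma(\mathrm{joint})$ give $\bar\omega_*^2\lesssim\sqrt{\omega_*}\log^d(2/\bar\omega_*)$. In particular, $\omega_*>0$. If $K=2$, Lemma 3 also applies, and $m\le D-1$ gives $(m+1)/(3m+2)\ge D/(3D-1)$.

Since $\bar\omega_*\ge\omega_*$, both cases yield $\bar\omega_*\lesssim\omega_*^\gamma\log^D(2/\omega_*)$. The function $t^\gamma\log^D(2/t)$ is within a constant factor of an increasing function on $(0,1]$, and the theorem follows. ∎

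### B. Proofs of Theorem 3(i) and Corollary 2

For $t\in\mathbb R$, let

$$r(x,t)=|\{y:p(x,y)\ge e^{-t}\}|^{1/m}.$$

By Brunn's principle, $r$ is concave on the convex set $\Omega=\{r>0\}$. It is nondecreasing in $t$. The layer-cake formula gives

$$\bar p(x)=\int e^{-t}r^m\,dt,\qquad\|p\|^2=2\iint e^{-2t}r^m\,dx\,dt.$$

For $s>0$, define

$$\phi_s(x)=\int e^{-t}r^{m/2}\,\mathbf 1\{r\le s\}\,dt,\qquad\Pi(s)=\pi_{m+1}(\min\{s,m+1\}).$$

The function $\Pi$ is nondecreasing, and $v\mapsto\log\Pi(e^v)$ is concave.

**Lemma 4.** *There is $\theta>0$ such that, for all $s>0$,*

$$\|\bar p\|^2\le4m\,\frac{(2m)!}{m!}\,\theta^{-m}\|p\|^2,\qquad\|\phi_s\|^2\le48m^2\,\Pi(\theta s)\,\|p\|^2.$$

*Proof. Step 1: reduction to moments.* Fix $x$ for which $r(x,\cdot)$ is not identically zero. Let $t_0=\inf\{t:r(x,t)>0\}$. Consider $\psi(t)=e^{-t}r^k\mathbf 1\{r\le s\}$, where $0<k\le m$ and $s\le\infty$.

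By concavity, $r/(t-t_0)$ is nonincreasing for $t>t_0$. Hence $\psi(t)\le\psi(t_1)e^{-(t-t_1)/2}$ for $t\ge t_1=t_0+2k$, and so $\int\psi\le(2k+2)\sup\psi$. Since $\psi$ is log-concave, Lemma 1(a) gives $\sup\psi\cdot\int\psi\le2\int\psi^2$. Thus $(\int\psi)^2\le8m\int\psi^2$.

Let $\mu$ be the finite measure $e^{-2t}\mathbf 1_\Omega\,dx\,dt$, and let $I_k=\int r^k\,d\mu$. Integrating the last inequality over $x$ shows that

$$\|p\|^2=2I_m,\qquad\|\bar p\|^2\le8mI_{2m},\qquad\|\phi_s\|^2\le8m\int_{r\le s}r^m\,d\mu.\tag{10}$$

Choose $A,\theta>0$ so that $I_k=A\,k!\,\theta^{-k}$ for $k=m$ and $k=2m$. This gives the first claim.

*Step 2: thin layers have little mass.* Rescale $\mu$ and $r$ so that $A=\theta=1$. The function $T(s)=\mu(r>s)$ is log-concave by Prékopa's theorem. By Borell's inequality, $I_k/\Gamma(k+1)$ is log-concave in $k$. It equals one at $m$ and at $2m$. Therefore $I_k\le k!$ for $k=0,\dots,m$, where $k=0$ follows by continuity. We claim that

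$$\int_{r\le s}r^m\,d\mu\le6\,(m+1)!\;\Pi(s).\tag{11}$$

Together with Eq. (10) and $m+1\le2m$, this proves the lemma.

Suppose $1\le s\le m+1$, and let $k=\lceil s\rceil-1$. This is a mode of the Poisson law with mean $s$. That law puts mass at least $1/2$ on $[0,2s]$, which contains at most $3s$ integers. So $\pi_k(s)\ge1/(6s)$, and

$$\int_{r\le s}r^m\,d\mu\le s^{m-k}k!=\frac{s^me^{-s}}{\pi_k(s)}\le6s^{m+1}e^{-s}.$$

This is Eq. (11). At $s=m+1$ the middle term is $m!=I_m$, so Eq. (11) also holds for all larger $s$.

Suppose $s<1$. There is $v\ge1$ with $T(v)\ge e^{-2v}$. Otherwise $T\le I_0\le1$ would give $(2m)!=I_{2m}\le1+4^{-m}(2m)!$, which is false. By log-concavity and $T(0)\le1$,

$$T(s)\ge T(0)^{1-s/v}\,T(v)^{s/v}\ge T(0)e^{-2s}.$$

Hence $\mu(r\le s)\le2s$. The left side of Eq. (11) is then at most $2s^{m+1}\le6s^{m+1}e^{-s}$. ∎

*Proof of Theorem 3(i).* Let $p,q$ be the two joint cluster densities at bandwidth $\sigma$, and let $y$ be the new view. Then $c=\mathcal L_\sigma(\mathrm{joint})$ and $\bar c=\mathcal L_\sigma(\mathrm{old})$. We may assume $c>0$. Let $r',\phi'_s,\theta'$ be the objects associated with $q$. Put

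$$J=\iiint e^{-t-t'}\big(r(x,t)\,r'(x,t')\big)^{m/2}\,dx\,dt\,dt',\qquad j=\frac J{\|p\|\,\|q\|}.$$

By Lemma 4 with $s\to\infty$ and the Cauchy–Schwarz inequality, $J$ is finite. Two sections of volumes $r^m$ and $r'^m$ meet in volume at most $(rr')^{m/2}$, so $c\le j$.

Let $Q$ be the probability measure whose density is proportional to the integrand of $J$. It is log-concave, and

$$z:=\mathbb E_Q(rr')^{m/2}=\langle\bar p,\bar q\rangle/J.$$

The function $s\mapsto Q(r\ge s)$ is log-concave and equals one at zero. Choose $s_1>0$ with $Q(r>s_1)\le1/8\le Q(r\ge s_1)$. Then $Q(r\ge s_1/16)\ge8^{-1/16}>7/8$. By Markov's inequality, the event

$$s_1/16\le r\le s_1,\qquad(rr')^{m/2}\le2z$$

therefore has probability at least $1/4$.

Since $16<e^3$, the range of $r$ in this event is covered by $3m$ intervals of the form $[se^{-1/m},s]$. One of them carries a part of the event with probability at least $1/(12m)$. For that $s$, define $s'$ by $(ss')^{m/2}=4z$. On that part of the event, $r\le s$ and $r'\le s'$, because $2\sqrt e<4$. It follows that $J\le12m\langle\phi_s,\phi'_{s'}\rangle$.

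Put $b=\sqrt{\theta\theta'ss'}$. The Cauchy–Schwarz inequality, Lemma 4 and the concavity of $\log\Pi(e^v)$ give

$$j\le576m^3\sqrt{\Pi(\theta s)\,\Pi(\theta's')}\le576m^3\,\Pi(b).\tag{12}$$

The first part of Lemma 4 gives

$$\bar c=\frac{zJ}{\|\bar p\|\,\|\bar q\|}\ge\frac{m!}{16m\,(2m)!}\,b^m\,j.\tag{13}$$

If $b\le a$, then Eq. (12) gives $c\le576m^3\pi_{m+1}(a)$. If $b>a$, then Eq. (13) and $\bar c\le\pi_{2m+1}(a)$ give $c\le16m\,\pi_{m+1}(a)$. ∎

*Proof of Corollary 2.* Let $\rho=(m+1)/(2m+1)$. Then

$$\frac{\pi_{m+1}(a)}{\pi_{2m+1}(a)^\rho}=e^{-(1-\rho)a}H_m,\qquad H_m=\frac{((2m+1)!)^\rho}{(m+1)!}.$$

By Stirling's formula, $H_m$ is within absolute constant factors of $2^mm^{-1/4}$.

We claim that $c\le576m^3H_m\bar c^{\,\rho}$ for every pair of clusters.

- If $\bar c=0$, then $c=0$.
- If $0<\bar c\le\pi_{2m+1}(m)$, apply Theorem 3(i) with $a$ chosen so that $\pi_{2m+1}(a)=\bar c$.
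- If $\bar c>\pi_{2m+1}(m)$, the claimed bound exceeds $576m^3\pi_{m+1}(m)$. This is at least one, because $\pi_{m+1}(m)\ge\pi_m(m)/2\ge1/(12m)$.

Averaging over pairs and applying Jensen's inequality proves the upper bound.

In the examples of Theorem 3(ii), let $a\to0$. Then $\mathcal L_0(\mathrm{old})\to0$, and the lower limit of $\mathcal L_0(\mathrm{joint})/\mathcal L_0(\mathrm{old})^\rho$ is at least $H_m/(m+2)$. This proves both optimality claims. ∎
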